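# Minimal Elements of Finite Sets under General Ordering Cones: Pairwise Comparison Is Avoidable Exactly up to Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods for set optimization problems of finite cardinality begin every iteration by extracting the minimal elements of $p$ vectors in $\mathbb R^m$. For a general ordering cone, this is done by comparing the vectors in pairs. We determine when this quadratic cost can be avoided if the cone is arbitrary and is known only through its Gerstewitz function. For $m=3$, we show that $O(p\log p)$ adaptively chosen pairwise values determine the minimal elements. We also give a deterministic exact method with total running time $O(p\log^3p)$. Both methods decide the lower set less relation as well, and neither needs generators, derivatives, or smoothness of the cone. For $m\ge4$, finding $\omega$ minimal elements takes $\Theta(p\omega)$ evaluations, and testing a point for stationarity takes $\Omega(p^2)$. These lower bounds hold for randomized algorithms with access to derivatives, on arbitrarily small perturbations of the second-order cone. Finally, we exhibit one explicit cone in $\mathbb R^4$ that admits no truly subquadratic method unless the strong exponential time hypothesis fails.

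**Keywords** Set optimization, Minimal elements, Nonfinitely generated cones, Gerstewitz function, Oracle complexity.

**Mathematics Subject Classifications** 90C29, 49J53, 68Q25, 68U05.

## 1 Introduction

In the set approach to set optimization, the values of the objective are compared through a preorder induced by a convex cone $K\subset\mathbb R^m$ [4]. Bouza et al. [2] developed a descent method for objectives of the form $F(x)=\{f^1(x),\dots,f^p(x)\}$. Ghosh et al. [1] constructed conjugate gradient methods for the same problems, and a main feature of their analysis is that $K$ need not be finitely generated. Every iteration of these methods starts by computing the set $\mathrm{Min}(F(x_k),K)$ of minimal elements.

The known techniques for this computation fall into four groups.

- *Comparison Methods* [5, 6, 7]: The Jahn–Graef–Younes method and its presorted variants apply to every cone, but make $\Theta(p^2)$ comparisons in the worst case. This is unavoidable for an abstract partial order. That lower bound says nothing about methods that exploit the convexity of $K$.

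- *Divide and Conquer for Finitely Generated Cones* [8]: A cone with a fixed number $r\ge3$ of facets can be handled in time $O(p\log^{r-2}p)$. The bound is lost as $r$ grows.

- *Geometric Data Structures* [9, 10, 11, 12]: In $\mathbb R^3$, the problem is related to additively weighted Voronoi diagrams, which handle the second-order cone in time $O(p\log p)$. For other cones, the Voronoi algorithms assume exact primitives for intersecting bisectors, which finitely many function values do not provide. For a fixed semialgebraic cone, range searching gives subquadratic time in every dimension by using the defining polynomials.

- *Oracle Methods for Convex Bodies* [13]: Har-Peled et al. classify $N$ points in two or three dimensions against an unknown convex body with $O(h\log N)$ separation queries, where $h$ is the size of the largest subset in convex position. Their model is the closest to ours. A direct application must list all differences of the $p$ vectors.

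We ask the following question: *in which dimensions does the convexity of the ordering cone, by itself, make pairwise comparison unnecessary?* There are two reasons to ask it.

- Pairwise comparison is used in [1], and still in the later work [3]. The authors of [1] name a more efficient procedure as a task for the future. A replacement should cover all the cones that their convergence theory covers.

- In fixed dimension, $p$ vectors have only $O(p)$ coordinates, and convexity couples the outcomes of the $p^2$ comparisons. It is not clear in advance whether this coupling can be exploited.

The answer is that it can be exploited exactly when $m\le3$. In the table, $\psi_e$ is the Gerstewitz function and $\omega$ is the number of minimal elements. The first row, and the upper bound in the last row, are elementary.

| Dimension | Evaluations of $\psi_e$ | Total time |
|---|---|---|
| $m\le2$ | $O(1)$ | $O(p\log p)$ |
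| $m=3$ | $\Omega(p)$ and $O(p\log p)$ | $O(p\log^3p)$ |
| fixed $m\ge4$ | $\Theta(p\omega)$ | $\Theta(p\omega)$ |

The two upper bounds for $m=3$ come from different algorithms. To our knowledge, no subquadratic exact method was known for arbitrary cones in $\mathbb R^3$ under this access model, and no quadratic lower bound was known for it in fixed dimension.

The proofs borrow several standard ideas: chord bounds from the sandwich algorithm [14], the uncrossing inequality of Monge matrix searching [15], the counting argument for segment trees, and pruning by weighted medians [16]. The lower bounds use two known facts. Points in convex position must be queried separately [13], and Minkowski sums in $\mathbb R^3$ can have quadratically many points in convex position (see [17]).

Section 2 fixes the model and reduces the case $m=3$ to a planar problem. Section 3 bounds the number of evaluations, and Section 4 gives the near-linear time method. Section 5 proves the lower bounds. Section 6 lists what remains open.

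## 2 Preliminaries and terminologies

An *ordering cone* is a closed, convex, pointed cone $K\subset\mathbb R^m$ with nonempty interior. We write $a\preceq_Kb$ if $b-a\in K$, and $a\prec_Kb$ if $b-a\in\mathrm{int}(K)$.

For a finite set $A$, the set $\mathrm{Min}(A,K)$ consists of those $b\in A$ for which no $a\in A\setminus\{b\}$ satisfies $a\preceq_Kb$. The set $\mathrm{WMin}(A,K)$ is defined in the same way with $\prec_K$. The lower set less relations $A\preceq^\ell B$ and $A\prec^\ell B$ mean $B\subseteq A+K$ and $B\subseteq A+\mathrm{int}(K)$, respectively.

For $e\in\mathrm{int}(K)$, the Gerstewitz function is
$$\psi_e(y):=\min\{t\in\mathbb R\mid te-y\in K\}.$$
It is finite and sublinear, and $\psi_e(y+te)=\psi_e(y)+t$. Moreover, $\psi_e(a-b)\le0$ if and only if $a\preceq_Kb$, and $\psi_e(a-b)<0$ if and only if $a\prec_Kb$ [4].

**Definition 2.1.** The *margin* of $b$ with respect to a finite set $A$ is
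$$\delta_A(b):=\min\{\psi_e(a-b)\mid a\in A\setminus\{b\}\},\qquad\min\emptyset:=+\infty.$$

The properties of $\psi_e$ give
$$
\begin{aligned}
&\mathrm{Min}(A,K)=\{b\in A\mid\delta_A(b)>0\},&&\mathrm{WMin}(A,K)=\{b\in A\mid\delta_A(b)\ge0\},\\
&A\preceq^\ell B\iff\delta_A\le0\text{ on }B\setminus A,&&A\prec^\ell B\iff\delta_A<0\text{ on }B.
\end{aligned}\tag{1}
$$
For upper bounds, it therefore suffices to compute margins.

We need stationarity only at points $\bar x\in\mathbb R^n$ where the values $f^i(\bar x)$ are distinct. There, the definition in [1] says that $\bar x$ is *stationary* if no direction $d$ satisfies $\nabla f^i(\bar x)^\top d\in-\mathrm{int}(K)$ for all $i$ with $f^i(\bar x)\in\mathrm{Min}(F(\bar x),K)$.

Except in Proposition 3.1 and Theorem 5.2, we use the following model.

> **Assumption 2.1.** An algorithm receives $e$ and the coordinates of the input vectors. It learns about $K$ only by evaluating $\psi_e$ at points of its choice. Each evaluation, each arithmetic operation, and each comparison of real numbers takes unit time.

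**Lemma 2.1** [16, 18].

(i) Given $N$ numbers with positive weights, one can find in time $O(N)$ a *weighted median*: a number $x$ such that the numbers below $x$, and those above $x$, each carry at most half of the total weight.

(ii) Given $N$ nonvertical, pairwise nonparallel lines and an integer $k$, one can find in time $O(N\log N)$ the $k$th smallest abscissa of their pairwise intersections, counted with multiplicity. The intersections to the left of a given abscissa can be counted in the same time.

### 2.1 Reduction to a planar problem

Let $m=3$, and suppose that $\delta_A$ is wanted on a finite set $B$. Put $p:=|A\cup B|$. Choose a basis $w_1,w_2,e$ and write $y=s_yw_1+t_yw_2+h_ye$. We call $(s_y,t_y)$ the *position* of $y$ and $t_y$ its *height*.

Replacing $w_1$ by $w_1-\epsilon w_2$ changes $t_y$ into $t_y+\epsilon s_y$. After sorting, we can choose $\epsilon>0$ so that distinct positions of points of $A\cup B$ have distinct heights.

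If $t_a=t_b$, then $\psi_e(a-b)=h_a-h_b$, and all such pairs are handled by sorting. If $t_a<t_b$, then
$$\psi_e(a-b)=V_a(s_b,t_b)-h_b,$$
where
$$V_a(s,t):=h_a+\gamma(s-s_a,t-t_a),\qquad\gamma(s,t):=t\,\varphi(s/t),\qquad\varphi(\sigma):=\psi_e(-\sigma w_1-w_2).$$
The function $\varphi:\mathbb R\to\mathbb R$ is convex. Hence $\gamma$ is positively homogeneous, convex, and subadditive on $\{t>0\}$. Pairs with $t_a>t_b$ take the same form after negating $w_1$ and $w_2$.

Among points of $A$ with a common position, only the one with least $h_a$ matters in these formulas. Thus, after $O(p\log p)$ operations, we are left with two instances of the following problem, with $N\le p$.

> **Problem (P).** There are $N$ positions in the plane, with distinct heights. Each carries a *site* $a$ with a weight $h_a$, or a *target* $b$, or both. Given an evaluation oracle for a convex function $\varphi$, compute $V(b):=\min\{V_a(b)\mid t_a<t_b\}$ for every target $b$.

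**Remark 2.1.** For $m=2$, the coordinate $s$ is absent and only $\varphi(0)$ occurs. Each instance of (P) is then a running minimum. So two evaluations and $O(p\log p)$ operations suffice when $m\le2$.

## 3 Active cells and the number of evaluations

In this section, a *pair* is a site $a$ and a target $b$ with $t_a<t_b$. Its *slope* is $\sigma_{ab}:=(s_b-s_a)/(t_b-t_a)$. For a function $\xi$ of one variable, put
$$V_{ab}[\xi]:=h_a+(t_b-t_a)\,\xi(\sigma_{ab}).$$

Suppose that $\varphi$ has been evaluated at some of the slopes, including the smallest and the largest. A *cell* is an open interval between consecutive evaluated slopes. The piecewise linear interpolant $\bar\varphi$ is convex and majorizes $\varphi$. Therefore
$$U(b):=\min_aV_{ab}[\bar\varphi]\ge V(b).$$

A cell $I$ is *inner* if it is neither the first nor the last. For an inner cell, let $\ell_I^-,\ell_I,\ell_I^+$ be the affine functions that agree with $\bar\varphi$ on the preceding cell, on $I$, and on the following cell. Put $\underline\varphi_I:=\max\{\ell_I^-,\ell_I^+\}$. By convexity, $\underline\varphi_I\le\varphi$ on $I$, with equality at both endpoints.

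**Definition 3.1.** An inner cell $I$ is *active* if some pair with $\sigma_{ab}\in I$ satisfies $V_{ab}[\underline\varphi_I]<U(b)$. The first and last cells are active if they contain the slope of a pair.

**Algorithm 1** (Problem (P) with few evaluations)

- **Step 0.** Evaluate $\varphi$ at the smallest and the largest slope.
- **Step 1.** Compute $U$ and the active cells. If no cell is active, return $U$.
- **Step 2.** In each active cell, evaluate $\varphi$ at a median of the distinct slopes it contains. Go to Step 1.

The analysis rests on the following planarity argument.

**Lemma 3.1.** *At every stage, at most $6N+2$ cells are active.*

*Proof.* Number the cells from left to right, and let $\mathcal I$ be the set of active inner cells of one parity. It suffices to show that $|\mathcal I|\le3N$.

For $I\in\mathcal I$, let $\theta_I$ be the least $\theta\ge0$ for which some pair with slope in $I$ satisfies
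$$V_{ab}[(1-\theta)\bar\varphi+\theta\underline\varphi_I]=U(b).$$
At $\theta=0$ the left side is at least $U(b)$ for every pair, and at $\theta=1$ it is smaller for some pair. So $\theta_I$ exists and $\theta_I<1$. Select one pair that attains it.

Define $\xi:=(1-\theta_I)\bar\varphi+\theta_I\underline\varphi_I$ on each $I\in\mathcal I$, and $\xi:=\bar\varphi$ elsewhere. Then $\xi$ is continuous, and
$$V_{ab}[\xi]\ge U(b)\ \text{ for all pairs, with equality for the selected pairs.}\tag{2}$$

Let $\lambda^-,\lambda,\lambda^+$ be the derivatives of $\ell_I^-,\ell_I,\ell_I^+$. Since $I$ is active, $\underline\varphi_I$ and $\bar\varphi$ differ on $I$, which forces $\lambda^-<\lambda<\lambda^+$. On $I$, the function $\xi$ is convex, and its derivative lies between
$$(1-\theta_I)\lambda+\theta_I\lambda^->\lambda^-\qquad\text{and}\qquad(1-\theta_I)\lambda+\theta_I\lambda^+<\lambda^+.$$
The cells adjacent to $I$ are not modified. Hence $\xi$ is convex and has a kink at both endpoints of every $I\in\mathcal I$.

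Draw each selected pair as a segment between its two positions. Suppose that the segments of $(a,b)$ and $(a',b')$ meet at a point of height $t$ that is interior to both. Then $(a,b')$ and $(a',b)$ are pairs. The slope $\sigma_{ab'}$ is a proper convex combination of $\sigma_{ab}$ and $\sigma_{a'b'}$, with weights proportional to $t-t_a$ and $t_{b'}-t$. Since $\xi$ has a kink strictly between these two slopes,
$$(t_{b'}-t_a)\,\xi(\sigma_{ab'})<(t-t_a)\,\xi(\sigma_{ab})+(t_{b'}-t)\,\xi(\sigma_{a'b'}).$$
Adding the corresponding inequality for $(a',b)$ gives
$$V_{ab'}[\xi]+V_{a'b}[\xi]<V_{ab}[\xi]+V_{a'b'}[\xi]=U(b)+U(b'),$$
which contradicts (2).

Thus the selected segments have disjoint relative interiors. Subdividing them at any positions they contain gives a simple plane graph with at most $N$ vertices and at least $|\mathcal I|$ edges. Euler's formula yields $|\mathcal I|\le3N$. ∎

**Theorem 3.1.** *Let $K\subset\mathbb R^3$ be any ordering cone, and let $A,B$ be finite sets with $|A\cup B|=p$. All margins $\delta_A(b)$, $b\in B$, can be computed in polynomial time with $O(p\log p)$ evaluations. Each evaluation is of the form $\psi_e(a-b)$ with $a\in A$ and $b\in B$.*

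*Proof.* If no cell is active, every pair satisfies $V_{ab}[\varphi]\ge U(b)$. Hence Algorithm 1 returns $V$.

An inactive cell is not subdivided, and it stays inactive. Indeed, new evaluations can only decrease $U$, and shortening a neighbouring cell can only increase $\underline\varphi_I$ on $I$. Consequently, a cell that is active in round $k$ results from $k-1$ successive halvings, so it contains at most $N^2/2^{k-1}$ slopes.

Step 2 is therefore executed at most $1+2\log_2N$ times. By Lemma 3.1, there are at most $2+(6N+2)(1+2\log_2N)$ evaluations. By Section 2.1, evaluating $\varphi(\sigma_{ab})$ is equivalent to evaluating $\psi_e(a-b)$. ∎

Pairwise comparison uses only the signs of the numbers $\psi_e(a-b)$. The next result shows that their values are essential for a bound that is uniform over all cones.

**Proposition 3.1.** *A deterministic algorithm that knows $e$, can only test whether points belong to $K$, and computes minimal elements for every ordering cone in $\mathbb R^3$ needs $k^2$ tests on some set of $2k$ points.*

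*Proof.* Let $e=(0,0,1)$, $a_i=(i,0,0)$, and $b_j=(kj,1,1)$ for $0\le i,j<k$. The numbers $kj-i$ are distinct, so the cones $C_{ij}:=\mathbb R_+e+\mathbb R_+(b_j-a_i)$ meet pairwise only in $\mathbb R_+e$.

Accept a tested point exactly when it lies in $\mathbb R_+e$. After fewer than $k^2$ tests, some $C_{ij}$ contains no rejected point. Sufficiently thin ordering cones around $\mathbb R_+e$ and around $C_{ij}$, both with $e$ in their interior, are then consistent with all answers. The point $b_j$ is minimal for the first cone and not for the second. ∎

## 4 A general near-linear time method

Algorithm 1 saves evaluations, but its arithmetic still runs through all pairs. We now remove that cost. The main case is that of sites below a horizontal line and targets above it.

Take this line to be $t=0$, and number the sites below it so that $t_1<\dots<t_\nu<0$. For $x\in\mathbb R$, put
$$v_i(x):=V_i(x,0),\qquad\sigma_i(x):=\frac{x-s_i}{|t_i|}.$$
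The convex function $v_i$ has right derivative $\varphi'_+(\sigma_i(x))$. Hence
$$v_i-v_k\ \text{ is nondecreasing on every interval on which }\sigma_i\ge\sigma_k.\tag{3}$$

The points where the functions $v_i$ cross cannot in general be computed from finitely many evaluations. We use the following substitute for their lower envelope.

**Definition 4.1.** A *window list* is a finite sequence of *entries* $(i_j,W_j)$, each consisting of a site and a closed nondegenerate interval, with two properties.

- **(W1)** For every $x\in\mathbb R$, some entry $j$ satisfies $x\in W_j$ and $v_{i_j}(x)=\min_iv_i(x)$.
- **(W2)** If $j<k$, then either $\sup W_j\le\inf W_k$, or $W_j=W_k$ and $\sigma_{i_j}\ge\sigma_{i_k}$ on $W_j$.

For an entry $j$ and a point $z=(s,t)$ with $t>0$, define
$$g_j(z):=\min_{x\in W_j}\{v_{i_j}(x)+\gamma(s-x,t)\}.\tag{4}$$
The expression in braces is convex in $x$. By subadditivity and homogeneity, its minimum over $\mathbb R$ is $V_{i_j}(z)$, attained where the segment from the site to $z$ crosses the line $t=0$. Let $\pi_j(z)$ be the point of $W_j$ nearest to this crossing. Then $\pi_j(z)$ attains the minimum in (4). It is computed without the oracle, so $g_j(z)$ takes constant time.

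We say that $j$ *beats* $k$ at $z$ if $g_j(z)<g_k(z)$, or if $g_j(z)=g_k(z)$ and $j<k$. The *winner* of a set of entries at $z$ is the entry that beats all the others.

**Definition 4.2.** Let $J$ be a nonempty sublist of entries, and let $Q$ be a set of targets with heights in $(0,T]$. A *sieve* for $(J,Q,T)$ marks some entries of $J$ and assigns *candidates* from $J$ to each target, so that the following hold.

- **(S1)** No marked entry is the winner of $J$ at any point of height at least $T$.
- **(S2)** For every $b\in Q$, the winner of $J$ at $b$ is marked or is a candidate of $b$.

**Algorithm 2** (Problem (P) in near-linear time)

- **Step 0.** If there is only one position, return $+\infty$. Otherwise, halve the positions by a horizontal line that contains none of them.
- **Step 1.** Compute a window list $J$ for the sites below the line. If there are none, take $J$ empty.
- **Step 2.** Call $\mathrm{Solve}(J,Q)$, where $Q$ is the set of targets above the line.
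- **Step 3.** Apply the algorithm recursively to each half. For each target, return the least value found.

The procedure $\mathrm{Solve}(J,Q)$ computes $\min_{j\in J}g_j(b)$ for all $b\in Q$ as follows.

- **(a)** If $J$ is empty or $|Q|\le1$, compute the minima directly and stop.
- **(b)** Split $Q$ at a height $T$ into a lower half $Q^-$ and an upper half $Q^+$. Compute a sieve for $(J,Q^-,T)$, and let $D$ be its set of marked entries.
- **(c)** For the targets in $Q^+$, return $\mathrm{Solve}(J\setminus D,Q^+)$.
- **(d)** Call $\mathrm{Solve}(D,Q^-)$. For $b\in Q^-$, return the least of the resulting value and the values $g_j(b)$ of its candidates.

### 4.1 Well-definedness of Algorithm 2

We have to construct the window list in Step 1 and the sieve in (b).

**Lemma 4.1.** *A window list with at most $6N+1$ entries can be computed in time $O(N\log^2N)$.*

*Proof.* Put
$$R_i:=\{x\mid v_i(x)<v_k(x)\text{ for all }k<i\},\qquad R_1=\mathbb R.$$
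For $k<i$, the affine function $\sigma_i-\sigma_k$ is increasing. By (3), $v_i-v_k$ is nonincreasing to the left of the zero of $\sigma_i-\sigma_k$ and nondecreasing to its right. This gives the first two of the following facts, and the third is immediate.

1. Each $R_i$ is an interval, possibly empty.
2. Suppose that $k<i$ and $v_k(x)\le v_i(x)$. If $\sigma_i(x)\ge\sigma_k(x)$, then $R_i\subset(-\infty,x)$. Otherwise, $R_i\subset(x,\infty)$.
3. The minimum of $v_1(x),\dots,v_i(x)$ is attained at the largest $k\le i$ with $x\in R_k$.

*Construction.* We build a binary tree. A node is a triple $(W,c,L)$. Here $W$ is a closed interval contained in $R_c$, and $L$ is an increasing list of indices greater than $c$ that includes every $i>c$ with $R_i\cap W\ne\emptyset$. For each $i\in L$, we record which finite endpoints of $W$ lie in $R_i$. The root is $(\mathbb R,1,\{2,\dots,\nu\})$.

A *crossing* of a node is a pair of indices in $\{c\}\cup L$ whose functions $\sigma_i$ agree at an interior point of $W$. A node without crossings is a leaf. At any other node, use Lemma 2.1 (ii) to find a median $x$ of the abscissas of the crossings. Split $W$ at $x$ into two closed intervals, one for each child.

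Evaluate $v_i(x)$ for $i\in\{c\}\cup L$ in increasing order, keeping a running minimum. For $i\in L$, fact 3 shows that $\min_{k<i}v_k(x)$ is attained in $\{c\}\cup L$. So this pass decides whether $x\in R_i$. If $x\in R_i$, send $i$ to both children. Otherwise, send it only to the child indicated by fact 2.

Each child inherits $c$, with one exception. If its interval has two finite endpoints that both lie in $R_i$ for some listed $i$, the largest such $i$ becomes the new $c$, and all indices up to it are dropped from the list. By fact 1, both children are valid nodes.

*Cost.* A child has at most half as many crossings as its parent, so the depth is $O(\log N)$.

Each index $i$ occurs in the lists $L$ along at most two paths from the root. Indeed, it follows a single path until a splitting point first falls in $R_i$. In every later node that lists $i$, exactly one endpoint lies in $R_i$. If the next splitting point is outside $R_i$, then $i$ goes only to the child containing that endpoint. If it is inside $R_i$, then $i$ is dropped from the child containing that endpoint. In both cases it remains in at most one child.

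An internal node has $L\ne\emptyset$ and costs $O(|L|\log N)$. The total cost is therefore $O(N\log^2N)$.

*Output.* Traverse the leaves from left to right. At a leaf, output the entries $(i,W)$, $i\in\{c\}\cup L$, in decreasing order of $\sigma_i$ on $\mathrm{int}(W)$. This gives (W2), and fact 3 gives (W1).

At most $2N$ leaves have $L\ne\emptyset$, and they contribute at most $4N$ entries. At a leaf with $L=\emptyset$, the index $c$ is the largest $i$ with $x\in R_i$, for every $x\in W$. Adjacent leaves of this kind share an endpoint, so they have the same $c$ and can be merged. At most $2N+1$ of them remain. ∎

**Lemma 4.2.** *Every window list has the following properties on $\{t>0\}$.*

(i) $\min_jg_j=\min_{i\le\nu}V_i$.

(ii) *If $j<k$, then $\pi_j(z)\le\pi_k(z)$.*

(iii) *If $j<k$, then $g_j(s,t)-g_k(s,t)$ is nondecreasing in $s$.*

(iv) *Call the open ray from $(\pi_j(z),0)$ through $z$ the $j$-ray through $z$. For every $k$, the difference $g_k-g_j$ is nonincreasing as one moves up this ray.*

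*Proof.* (i) We have $g_j\ge V_{i_j}$. Conversely, write $V_i(z)=v_i(x)+\gamma(s-x,t)$, with $x$ the crossing point. The entry $j$ given by (W1) at $x$ satisfies $g_j(z)\le V_i(z)$.

(ii) This is clear in the first case of (W2), so let $W_j=W_k$. The crossing point for entry $j$ is the zero of the increasing function
$$\rho_j(x):=\sigma_{i_j}(x)-\frac{s-x}{t}.$$
If $\pi_k(z)<x<\pi_j(z)$, then $x\in W_j$ and $\rho_j(x)<0<\rho_k(x)$. This contradicts (W2).

(iii) Let $s<s'$, $x:=\pi_j(s',t)$, and $x':=\pi_k(s,t)$. We must show that
$$g_j(s,t)+g_k(s',t)\le v_{i_j}(x)+\gamma(s'-x,t)+v_{i_k}(x')+\gamma(s-x',t).$$
If $x\le x'$, use $x$ in (4) for $g_j(s,t)$ and $x'$ for $g_k(s',t)$. The claim follows from the convexity inequality
$$\gamma(s-x,t)+\gamma(s'-x',t)\le\gamma(s'-x,t)+\gamma(s-x',t).$$
If $x>x'$, the second case of (W2) holds. Use $x'$ for $g_j(s,t)$ and $x$ for $g_k(s',t)$. The claim follows from $v_{i_j}(x')+v_{i_k}(x)\le v_{i_j}(x)+v_{i_k}(x')$, which holds by (3).

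(iv) For $x\in W_j$, we have $\pi_j(z)=x$ exactly when one of the following holds: $\rho_j(x)=0$; $\rho_j(x)>0$ and $x=\min W_j$; or $\rho_j(x)<0$ and $x=\max W_j$. These conditions depend on $z$ only through $(s-x)/t$. Hence $\pi_j$ is constant on each $j$-ray.

If $z'$ lies above $z$ on such a ray, homogeneity gives $g_j(z')=g_j(z)+\gamma(z'-z)$. Subadditivity gives $g_k(z')\le g_k(z)+\gamma(z'-z)$. Subtracting proves (iv). ∎

**Lemma 4.3.** *If $|J|,|Q|=O(N)$, a sieve for $(J,Q,T)$ with $O(\log N)$ candidates per target can be computed in time $O((|J|+|Q|)\log N)$.*

*Proof.* Number the entries of $J$ consecutively, preserving their order. The $j$-ray through a target $b$ reaches height $T$ at the abscissa
$$X_j(b):=\frac{T}{t_b}s_b-\Big(\frac{T}{t_b}-1\Big)\pi_j(b).$$
By Lemma 4.2 (ii), $X_j(b)$ is nonincreasing in $j$. Applying part (iii) along the line of height $T$, and then part (iv) down the $j$-ray, gives the following rule.

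> **(R)** Suppose that $j$ beats $k$ at $(x,T)$. If $j<k$ and $X_j(b)\le x$, or if $j>k$ and $X_j(b)\ge x$, then $j$ beats $k$ at $b$.

We proceed recursively. A call receives an interval $I$ of indices and a nonempty set of targets, each with a nonempty interval $I_b\subseteq I$. The invariant is that the winner of $J$ at $b$ is marked, is already a candidate of $b$, or lies in $I_b$. Initially, $I=I_b=J$.

Let $\mu_b$ be a middle index of $I_b$. Let $x$ be a weighted median of the numbers $X_{\mu_b}(b)$, with weights $|I_b|$. Evaluate $g_j(x,T)$ for all $j\in I$. At the point $(x,T)$, find the winner $j_0$ of $I$ and the winners of all initial and final segments of $I$.

*Marking.* Mark each $j\in I$ that is beaten at $(x,T)$ by both a smaller and a larger index of $I$. By Lemma 4.2 (iii), such an entry is beaten at every point of height $T$. By part (iv), an entry that wins at a greater height also wins where its ray has height $T$. This proves (S1).

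*Pruning.* Make $j_0$ a candidate of every target $b$ in the call. Suppose first that $X_{j_0}(b)\ge x$. By (R), $j_0$ beats all smaller indices of $I$ at $b$. We therefore delete all indices $j\le j_0$ from $I_b$.

If also $X_{\mu_b}(b)\le x$, let $k$ be the winner of $\{j\in I\mid j\ge\mu_b\}$ at $(x,T)$, and make $k$ a candidate of $b$. Since $X_k(b)\le x$, rule (R) shows that $k$ beats all larger indices of $I$ at $b$. Every $j>j_0$ with $\mu_b\le j<k$ is beaten at $(x,T)$ by both $j_0$ and $k$, so it is marked. We can therefore also delete all indices $j\ge\mu_b$ from $I_b$, and the invariant is preserved.

The case $X_{j_0}(b)<x$ is symmetric. We delete all $j\ge j_0$. If also $X_{\mu_b}(b)\ge x$, we make the winner of $\{j\in I\mid j\le\mu_b\}$ a candidate and delete all $j\le\mu_b$.

Targets whose interval is now empty satisfy (S2). With the remaining targets, recurse on the two parts of $I\setminus\{j_0\}$.

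*Cost.* Let $M:=\sum_b|I_b|$ at the start of a call. Among the targets sent to the right part, those with $X_{\mu_b}(b)>x$ have total weight at most $M/2$. All the others have their weight at least halved. So the right call has total weight at most $3M/4$, and the same holds for the left call.

The depth is therefore $O(\log N)$. Calls at the same depth have disjoint index intervals and disjoint sets of targets. Each call takes time linear in the number of its indices and targets, and adds at most two candidates per target. ∎

### 4.2 Complexity analysis

**Theorem 4.1.** *Let $K\subset\mathbb R^3$ be any ordering cone, and let $A,B$ be finite sets with $|A\cup B|=p$. All margins $\delta_A(b)$, $b\in B$, can be computed exactly and deterministically in time $O(p\log^3p)$. The same bound holds for computing $\mathrm{Min}(A,K)$ and $\mathrm{WMin}(A,K)$, and for deciding $A\preceq^\ell B$ and $A\prec^\ell B$. The constant does not depend on $K$ or $e$.*

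*Proof.* By (S1), deleting $D$ does not change the minimum at any target in $Q^+$. By (S2), the minimum at a target in $Q^-$ is attained in $D$ or at a candidate. By induction, $\mathrm{Solve}$ is correct. Lemma 4.2 (i) then shows that Step 2 accounts for all pairs separated by the line. Step 3 accounts for the remaining pairs.

In $\mathrm{Solve}$, each entry and each target is passed to exactly one recursive call, and the depth is $O(\log N)$. By Lemma 4.3, each level costs $O(N\log N)$. Together with Lemma 4.1, this shows that Steps 1 and 2 cost $O(N\log^2N)$.

The recursion in Step 3 has $O(\log N)$ levels, so (P) is solved in time $O(N\log^3N)$. Section 2.1 and (1) complete the proof. ∎

## 5 Special cones in dimension four and above

Let $m\ge4$, and write points as $(u,r,\lambda)\in\mathbb R^{m-2}\times\mathbb R\times\mathbb R$. For nonnegative integers $i,j$, put $u_{ij}:=(j,i,0,\dots,0)$. Fix $0<\eta\le1/54$. For any set $S$ of pairs $(i,j)$, define
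$$\Phi_S(u):=\|u\|^2-\eta\sum_{(i,j)\in S}\chi(u-u_{ij}),\qquad\chi(u):=\max\{1-9\|u\|^2,0\}^3.$$
The terms of the sum have disjoint supports. The function $\chi$ is $C^2$, and on its support
$$\nabla^2\chi(u)=-54(1-9\|u\|^2)^2\,\mathrm{Id}+1944\,(1-9\|u\|^2)\,uu^\top.$$
Since $(1-9\|u\|^2)\|u\|^2\le1/36$, all eigenvalues of this matrix are at most $54$. Hence $\Phi_S$ is convex.

Because $\Phi_S\ge\|u\|^2-\eta$, the closed cone generated by $\mathrm{epi}\,\Phi_S\times\{1\}$ is
$$K_S:=\{(u,r,\lambda)\mid\lambda>0,\ r\ge\lambda\Phi_S(u/\lambda)\}\cup\{(0,r,0)\mid r\ge0\}.$$
This is an ordering cone with interior point $e:=(0,1,1)$. The cone $K_\emptyset$ is the rotated second-order cone, and $K_S$ tends to it as $\eta\to0$.

Consider the points
$$a_i:=(-u_{i0},-i^2,0),\qquad b_j:=(u_{0j},\,j^2-\eta/2,\,1).$$

**Lemma 5.1.** *The relation $a_i\preceq_{K_S}b_j$ holds if and only if $(i,j)\in S$. There are no other relations between distinct points of this family.*

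*Proof.* We have $b_j-a_i=(u_{ij},\|u_{ij}\|^2-\eta/2,1)$. The value $\Phi_S(u_{ij})$ equals $\|u_{ij}\|^2-\eta$ if $(i,j)\in S$, and $\|u_{ij}\|^2$ otherwise. Every other difference has $\lambda<0$, or has $\lambda=0$ and $u\ne0$. ∎

Fix a finite grid $\Gamma:=\{0,\dots,k-1\}\times\{0,\dots,q-1\}$. For $S\subseteq\Gamma$, let $\psi^S$ be the Gerstewitz function of $K_S$.

We strengthen the oracle: at a point $y\notin\mathbb Re$, it returns the whole germ of $\psi^S$. This includes the subdifferential and all derivatives that exist. On $\mathbb Re$, it returns the value, which does not depend on $S$.

**Lemma 5.2.** *To each query point $y$ one can assign at most one pair $(i,j)\in\Gamma$, independently of $S$, so that the answer depends on $S$ only through whether $(i,j)\in S$.*

*Proof.* For $(i,j)\in\Gamma$, put
$$E_{ij}:=\{\lambda(u,r,1)\mid\lambda\ge0,\ \|u-u_{ij}\|\le\tfrac13,\ \Phi_\Gamma(u)\le r\le\|u\|^2\}.$$
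These cones are closed and meet pairwise only at $0$. Also, $K_{\{(i,j)\}}\setminus K_\emptyset\subset E_{ij}$.

The cone $K_S$ is the union of $K_\emptyset$ and the cones $K_{\{(i,j)\}}$ with $(i,j)\in S$. So $\psi^S$ is the minimum of $\psi^\emptyset$ and the corresponding functions $\psi^{\{(i,j)\}}$.

Let $\beta(y):=\psi^\emptyset(y)e-y$. If $\psi^{\{(i,j)\}}(y)<\psi^\emptyset(y)$, then $te-y\in E_{ij}$ for all $t$ slightly below $\psi^\emptyset(y)$. Hence $\beta(y)\in E_{ij}$.

For $y\notin\mathbb Re$, the vector $\beta(y)$ is nonzero, so it lies in at most one $E_{ij}$. Assign that pair to $y$, if there is one. By continuity of $\beta$, all the other functions $\psi^{\{(i',j')\}}$ agree with $\psi^\emptyset$ near $y$. ∎

We say that the query *probes* its assigned pair.

**Theorem 5.1.** *Let $m\ge4$ and $p\ge2$. Consider randomized algorithms that use the strengthened oracle and are correct with probability at least $2/3$ for every ordering cone and every input.*

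(i) *Let $1\le\omega\le p$. Every such algorithm for computing minimal elements makes at least $p\omega/108$ expected queries on some instance with $p$ points and $\omega$ minimal elements. Conversely, $2p\omega$ comparisons always suffice.*

(ii) *Deciding $A\preceq^\ell B$ with $|A|+|B|=p$ requires at least $\lfloor p^2/4\rfloor/18$ expected queries in the worst case. So does deciding whether a given point is stationary for $F=\{f^1,\dots,f^p\}$, even for quadratic functions of one variable.*

*Proof.* Take $A=\{a_0,\dots,a_{k-1}\}$, $B=\{b_0,\dots,b_{q-1}\}$, and $S\subseteq\Gamma$. *Column $j$* consists of the pairs with second index $j$. Let $Z_j$ be the number of distinct pairs probed in this column. The number of queries is at least $\sum_jZ_j$.

*An estimate for one column.* Let $S'$ have no pair in column $j$, and put $S_i:=S'\cup\{(i,j)\}$. Suppose that the correct answers for $S'$ and $S_i$ differ for every $i$.

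Run the algorithm on $S'$ and on $S_i$ with the same random bits. By Lemma 5.2, the runs coincide until $(i,j)$ is probed. Both are correct with probability at least $1/3$, so the run on $S'$ probes $(i,j)$ with probability at least $1/3$. Thus
$$\mathbb E_{S'}Z_j\ge k/3.\tag{5}$$
If $(i,j)$ is the $l$th distinct pair of column $j$ probed on $S'$, then $Z_j\ge l$ in the run on $S_i$. Summing over $i$, and using Jensen's inequality and (5), gives
$$\frac1k\sum_i\mathbb E_{S_i}Z_j\ge\frac{\mathbb E_{S'}[Z_j^2]}{2k}\ge\frac k{18}.\tag{6}$$

(i) Put $k:=\min\{\omega,\lfloor p/2\rfloor\}$ and $q:=p-k$. Then $k\ge\omega/3$ and $q\ge p/2$. Choose $S$ at random by leaving $\omega-k$ fixed columns empty and placing one independent, uniformly distributed pair in each other column.

By Lemma 5.1, the minimal elements of $A\cup B$ are the points of $A$ and the points $b_j$ whose column is empty. There are exactly $\omega$ of them. Condition on all columns except $j$. Then (5) applies if column $j$ is empty, and (6) applies otherwise. The expected number of queries is therefore at least $kq/18\ge p\omega/108$, and some $S$ attains this average.

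For the upper bound, scan the set, replacing the current element whenever an element below it is met. The final element is minimal. Output it, delete it and all elements above it, and repeat. By transitivity, a minimal element of the remaining set is minimal in the original set. There are $\omega$ rounds, each with at most $2p$ comparisons.

(ii) Put $k:=\lfloor p/2\rfloor$ and $q:=p-k$. By Lemma 5.1, $A\preceq^\ell B$ holds exactly when no column is empty. Place one independent uniform pair in every column. Emptying any column changes the answer, so (6) gives at least $kq/18=\lfloor p^2/4\rfloor/18$ expected queries.

Finally, for $x\in\mathbb R$, let
$$F(x):=\{a+(x^2-x)e\mid a\in A\}\cup\{b+(x^2+x)e\mid b\in B\}.$$
At $x=0$, the functions of the first group have derivative $-e$, and those of the second group have derivative $e$. If no column is empty, only the first group is minimal, and $d=1$ shows that $0$ is not stationary. Otherwise, both $e$ and $-e$ occur as derivatives of minimal elements, so $0$ is stationary. A stationarity test therefore decides $A\preceq^\ell B$. ∎

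**Remark 5.1.** In the last example, the direction $u_0$ computed in Step 2 of [1, Algorithm 1] at $x_0=0$ equals $1$ in the first case and $0$ in the second. So the quadratic cost applies to the stopping test $\|u_0\|<\varepsilon$ for every $0<\varepsilon\le1$, even in an implementation that never forms the set of minimal elements.

**Remark 5.2.** For $m=3$, the construction remains valid with $k=1$ and $u_{0j}=j$. Estimate (5) then gives the lower bound $(p-1)/3$. Thus Theorem 3.1 is optimal up to a factor $O(\log p)$.

In an optimization method the cone stays fixed, and one might hope to benefit from knowing it completely. To address this, we use the following result of Williams [19], combined with the sparsification lemma [20]. If the strong exponential time hypothesis (SETH) holds, then for every $\epsilon>0$ there is a $c$ for which the following problem cannot be solved in time $O(N^{2-\epsilon})$: given two sets of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$, decide whether some vector of the first set is orthogonal to some vector of the second.

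**Theorem 5.2.** *There is an ordering cone $K_\star\subset\mathbb R^4$ with two properties.*

(i) *Membership of a rational point in $K_\star$ is decidable in polynomial time.*

(ii) *If SETH holds, then for no $\epsilon>0$ can $\mathrm{Min}(Y,K_\star)$ be computed in time $p^{2-\epsilon}\tau^{O(1)}$ for all sets $Y$ of $p$ points with $\tau$-bit integer coordinates.*

*Proof.* Take $m=4$, $\eta=1/54$, and $K_\star:=K_S$, where $S$ consists of all pairs $(i,j)$ whose binary expansions have no $1$ in a common place.

Membership is immediate when $\lambda\le0$. When $\lambda>0$, round $u/\lambda$ to a nearest lattice point, test its binary digits, and evaluate a polynomial of degree at most six. This proves (i).

Given two sets of $0/1$ vectors, read them as sets $\mathcal A,\mathcal B$ of integers. Put
$$Y:=\{108\,a_i\mid i\in\mathcal A\}\cup\{108\,b_j\mid j\in\mathcal B\}.$$
These $2N$ points have integer coordinates with $O(c\log N)$ bits. By Lemma 5.1, $\mathrm{Min}(Y,K_\star)\ne Y$ exactly when an orthogonal pair exists. An algorithm as in (ii) would decide this in time $O(N^{2-\epsilon/2})$ for every fixed $c$, contradicting the quoted result. ∎

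## 6 Conclusion

For arbitrary ordering cones given by their Gerstewitz function, minimal elements can be found in subquadratic worst-case time if and only if $m\le3$. In dimension three, $O(p\log p)$ pairwise values suffice (Theorem 3.1), and the whole computation can be done in time $O(p\log^3p)$ (Theorem 4.1). The output is exact, so Algorithm 2 can replace pairwise comparison in the methods of [1, 2, 3] without changing their iterates.

From dimension four on, the elementary $O(p\omega)$ method is optimal up to a constant factor, and even the stationarity test needs quadratically many evaluations (Theorem 5.1). Under SETH, complete knowledge of the cone does not in general lower the exponent (Theorem 5.2).

The following issues remain open.

- For $m=3$, the optimal number of evaluations lies between the orders $p$ and $p\log p$. We also do not know whether total time $O(p\log p)$ is attainable.

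- The analysis assumes exact arithmetic and exact values of $\psi_e$. The algorithms have not been implemented, and their behaviour under rounding errors has not been studied.

- For $m\ge4$, every fixed semialgebraic cone admits a truly subquadratic method, whereas $K_\star$ does not under SETH. It would be useful to characterize the fixed cones that do.

## References

[1] Ghosh, D., Raushan, R., Peng, Z.-Y., Yao, J.-C.: Nonlinear conjugate gradient methods for optimization of set-valued mappings of finite cardinality. arXiv:2412.20168 (2024)

[2] Bouza, G., Quintana, E., Tammer, C.: A steepest descent method for set optimization problems with set-valued mappings of finite cardinality. J. Optim. Theory Appl. 190 (2021)

[3] Raushan, R., Ghosh, D., Anshika, Vetrivel, V.: Proximal gradient methods for unconstrained set optimization problems with set-valued maps of finite cardinality. arXiv:2607.25252 (2026)

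[4] Khan, A.A., Tammer, C., Zălinescu, C.: Set-valued Optimization. Springer (2015)

[5] Jahn, J.: Vector Optimization, 2nd edn. Springer (2011)

[6] Günther, C., Popovici, N.: New algorithms for discrete vector optimization based on the Graef–Younes method and cone-monotone sorting functions. Optimization 67 (2018)

[7] Daskalakis, C., Karp, R.M., Mossel, E., Riesenfeld, S., Verbin, E.: Sorting and selection in posets. SIAM J. Comput. 40 (2011)

[8] Kung, H.T., Luccio, F., Preparata, F.P.: On finding the maxima of a set of vectors. J. ACM 22 (1975)

[9] Fortune, S.: A sweepline algorithm for Voronoi diagrams. Algorithmica 2 (1987)

[10] Klein, R., Mehlhorn, K., Meiser, S.: Randomized incremental construction of abstract Voronoi diagrams. Comput. Geom. 3 (1993)

[11] Agarwal, P.K., Matoušek, J., Sharir, M.: On range searching with semialgebraic sets II. SIAM J. Comput. 42 (2013)

[12] Agarwal, P.K., Katz, M.J., Sharir, M.: Dynamic nearest-neighbor searching under general metrics in $\mathbb R^3$ and its applications. arXiv:2603.26585 (2026)

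[13] Har-Peled, S., Jones, M., Rahul, S.: Active learning a convex body in low dimensions. Algorithmica 83 (2021)

[14] Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing 48 (1992)

[15] Aggarwal, A., Klawe, M.M., Moran, S., Shor, P., Wilber, R.: Geometric applications of a matrix-searching algorithm. Algorithmica 2 (1987)

[16] Johnson, D.B., Mizoguchi, T.: Selecting the $K$th element in $X+Y$ and $X_1+X_2+\dots+X_m$. SIAM J. Comput. 7 (1978)

[17] Swanepoel, K.J., Valtr, P.: Large convexly independent subsets of Minkowski sums. Electron. J. Combin. 17 (2010)

[18] Cole, R., Salowe, J.S., Steiger, W.L., Szemerédi, E.: An optimal-time algorithm for slope selection. SIAM J. Comput. 18 (1989)

[19] Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theoret. Comput. Sci. 348 (2005)

[20] Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. System Sci. 63 (2001)
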